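# Energy Allocation Through an Arbitrary Beam Pattern: The Worst-Case Number of Stages

Claude

*Autonomous unpublished manuscript*

***Abstract*—The search model of Bashan, Raich, and Hero contains a beam pattern that mixes the returns of different cells, yet their cost is the estimation error of a sensor with no mixing. We ask how many stages of illumination are needed to come within a factor $1+\epsilon$ of that cost. We assume static real returns, white Gaussian noise, and a fixed, known pattern with unit-norm footprints and integrated sidelobe ratio at most $\mu$. In the worst case over patterns, cost weights, and scene sizes, the answer lies between $\lceil T_0\rceil$ and $\lceil T_0+\epsilon\rceil$, where $T_0=1+\mu+\mu/\epsilon$. For $\epsilon\le1$ this determines it to within one stage. The upper bound is an existence result and uses only time division. The lower bound covers every way of splitting energy among cells and stages. For $\epsilon\le 1$, a polynomial-time algorithm attains the same factor in expectation with $O(1+\sqrt{\mu L}+L)$ extra stages, skipping each cell with probability at most $e^{-L}$. In large scenes with diffuse sidelobes and a known random region of interest of density $p$, the threshold lies between $pT_0$ and $pT_0+1+\epsilon$.**

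***Index Terms*—Adaptive sensing, beam pattern, energy allocation, sparse signals, stable polynomials.**

## I. INTRODUCTION

This paper studies energy allocation for a sensor whose cells interfere with one another. Bashan, Raich, and Hero [1] model an active sensor that assigns energy to $Q$ cells and receives their returns through a known beam pattern. They score a policy by $\sum_i w_i/\Lambda(i)$, where $\Lambda(i)$ is the energy given to cell $i$ and $w_i$ reflects its membership in a region of interest (ROI). The beam pattern does not appear in this cost, which is the weighted Cramér–Rao bound of an ideal sensor that observes each cell separately.

In their model the energy is applied before the returns are mixed. A sensor can therefore attain the ideal cost through any pattern by illuminating one cell at a time, but this takes $Q$ stages. In radar, and in imaging with programmable illumination, each stage costs a separate dwell or readout. We ask how few stages suffice if a loss of $1+\epsilon$ is accepted.

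Wei and Hero extended [1] to many stages and analyzed its gain [2], [3]. Like distilled sensing [4], their work observes cells separately. The multiscale search of [5] pools cells, but the pools are chosen by the designer. In these works, extra stages serve to learn the ROI. Here they serve to undo a mixing that the designer cannot choose.

Dividing cells into weakly interfering groups is a form of matrix paving, for which dimension-free bounds were obtained by Marcus, Spielman, and Srivastava [6] and sharpened in [7]–[9]. Polynomial-time constructions appeared recently [10]–[12]. These results control extreme eigenvalues. A block with unit diagonal and spectrum in $[1-\vartheta,1+\vartheta]$ inflates variances by at most $1/(1-\vartheta^2)$, so [8] already gives a stage count of order $1/\epsilon$. Its constant is not sharp and depends on an operator norm. We borrow the barrier method of [6] and a polynomial of Leake and Ravichandran [7], and use the barrier to measure the estimation error itself.

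Sampling subsets with determinantal weights is a known way to control the trace of an inverse [13], [14]. Those results select one subset, whereas we must serve every cell. The noise amplification of random subsets of random tight frames is given by the MANOVA law [15], and Tse and Hanly [16] treat random spreading at finite signal-to-noise ratio (SNR). We show that every deterministic pattern can be scheduled to perform nearly as well as a random tight frame with the same sidelobe ratio. We also show that, asymptotically, no allocation beats the MANOVA value on such a frame.

Our main result concerns the worst-case number of stages $T^*(\mu,\epsilon)$ over patterns with integrated sidelobe ratio at most $\mu$, in the model of Section II. For all $\mu,\epsilon>0$,

$$
\lceil T_0\rceil\le T^*(\mu,\epsilon)\le\lceil T_0+\epsilon\rceil,\qquad T_0=1+\mu+\frac{\mu}{\epsilon}. \tag{1}
$$

For example, at $\mu=4$ and a tolerated loss of 1 dB, the worst case requires exactly 21 stages, and 21 suffice however large the scene is.

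Section II sets up the problem. Section III gives a schedule attaining the upper bound and an efficient alternative. Section IV compares the schedule with all other policies, and Section V treats a sparse ROI. Section VI concludes. The two longer proofs are in the Appendix.

## II. PROBLEM FORMULATION

Let $\mathcal X=\{1,\dots,Q\}$. Cell $i$ has return $x_i=\theta_iI_i$, where $\theta_i$ is a real amplitude and $I_i$ indicates membership in the ROI $\Psi$. We use model (17) of [1] with time-invariant returns and beam weights:

$$
y(t)=\sum_{i=1}^Q\sqrt{\lambda(i,t)}\,x_ih_i+n(t),\qquad t=1,\dots,T. \tag{2}
$$

The *footprints* $h_i\in\mathbb R^r$ are known unit vectors, and the $n(t)$ are independent $\mathcal N(0,I)$ vectors. The energies $\lambda(i,t)\ge0$ sum to $\lambda_{\rm tot}$, and $\Lambda(i)=\sum_t\lambda(i,t)$. A prime denotes transposition, and $A_S$ is the principal submatrix of $A$ on a set $S$.

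Let $G_{ik}=h_i'h_k$. The pattern has *integrated sidelobe ratio* (ISLR) at most $\mu$ if

$$
\sum_{k\ne i}G_{ik}^2\le\mu\qquad\text{for all } i. \tag{3}
$$

Thus everything in the matched-filter response except its peak counts as sidelobe. Condition (3) holds with $\mu=\|G\|-1$, but it is much weaker than a norm bound. If all off-diagonal entries equal $Q^{-1/2}$, then (3) holds with $\mu=1$ while $\|G\|\ge\sqrt Q$.

The Fisher information matrix of an allocation has entries

$$
M_{ik}=G_{ik}\sum_{t=1}^T\sqrt{\lambda(i,t)\lambda(k,t)}. \tag{4}
$$

For weights $w_i>0$, define

$$
J_H(\lambda)=\sum_iw_i[M^{-1}]_{ii},\qquad J(\Lambda)=\sum_i\frac{w_i}{\Lambda(i)}. \tag{5}
$$

Costs involving the inverse of a singular matrix are taken to be infinite. The cost $J_H$ is the weighted mean square error (MSE) of least squares in (2), and $J$ is the cost of [1]. Cells that receive no energy do not affect the data. All results therefore apply to any allocation set, with (3) evaluated on that set.

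*Lemma 1:* Every allocation satisfies

$$
J_H(\lambda)\ge J(\Lambda)\ge J_o:=\frac{1}{\lambda_{\rm tot}}\Big(\sum_i\sqrt{w_i}\Big)^2 .
$$

The second inequality is an equality when $\Lambda(i)\propto\sqrt{w_i}$.

*Proof:* We have $[M^{-1}]_{ii}\ge1/M_{ii}=1/\Lambda(i)$. The second inequality is Cauchy–Schwarz, as in [1, Lemma 1]. ∎

Define $T^*(\mu,\epsilon)$ as the least $T$ such that, for every $Q$, every pattern satisfying (3), and all positive weights, some $T$-stage allocation has $J_H\le(1+\epsilon)J_o$.

Both of our policies use (3) through the following estimate.

*Lemma 2:* If $\gamma_1,\dots,\gamma_Q>0$, then $[(G+\operatorname{diag}\gamma)^{-1}]_{ii}=1/(\gamma_i+s_i)$, where

$$
s_i\ge\Big(1+\sum_{k\ne i}G_{ik}^2/\gamma_k\Big)^{-1}.
$$

*Proof:* The Schur complement formula and the matrix inversion lemma give $s_i=h_i'A^{-1}h_i$ with $A=I+\sum_{k\ne i}h_kh_k'/\gamma_k$. Since $h_i$ is a unit vector, $h_i'A^{-1}h_i\ge1/(h_i'Ah_i)$. ∎

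## III. SEARCH POLICY

A *schedule* $\sigma:\mathcal X\to\{1,\dots,T\}$ gives cell $i$ all of its energy $\Lambda(i)>0$ in stage $\sigma(i)$. Let $G_\sigma$ be $G$ with entry $(i,k)$ set to zero whenever $\sigma(i)\ne\sigma(k)$. Then

$$
[M^{-1}]_{ii}=[G_\sigma^{-1}]_{ii}/\Lambda(i). \tag{6}
$$

### A. Determinantal Schedule

Assigning stages independently and uniformly gives infinite expected cost as soon as two footprints coincide. We instead draw $\sigma$ with probability

$$
\pi(\sigma)\propto\det(G_\sigma+\operatorname{diag}\delta), \tag{7}
$$

where $\delta_i\ge0$. The choice $\delta=0$ corresponds to (5), and positive $\delta_i$ represent prior information.

*Theorem 1:* Suppose that $\eta_1,\dots,\eta_Q>0$ satisfy, for every $i$,

$$
\gamma_i:=T(\eta_i+\delta_i)-1>0,\qquad \frac1{\eta_i}\ge1+\sum_{k\ne i}\frac{G_{ik}^2}{\gamma_k}. \tag{8}
$$

Then (7) is well defined, and for every $i$,

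$$
\mathrm E_\pi\big[(G_\sigma+\operatorname{diag}\delta)^{-1}\big]_{ii}\le\frac1{\eta_i+\delta_i}. \tag{9}
$$

The proof is in Appendix A.

### B. Properties of the Determinantal Schedule

*Corollary 1:* Assume (3) and $T\ge T_0+\epsilon$. For all positive weights and every prescribed positive energy profile $\Lambda$, some schedule has $J_H\le(1+\epsilon)J(\Lambda)$.

*Proof:* Take $\delta=0$ and $\eta_i=1/(1+\epsilon)$. Since $T_0+\epsilon=(1+\epsilon)(1+\mu/\epsilon)$, we have $\gamma_i\ge\mu/\epsilon$, so (8) holds. By (6) and (9), $\mathrm E_\pi J_H\le(1+\epsilon)J(\Lambda)$. Some schedule is at least as good as this average. ∎

At $\delta=0$, the distribution (7) depends on neither the weights nor the energies. It can therefore be combined with any allocation rule, such as the water-filling step of [1].

*1) Finite SNR:* Suppose the $x_i$ are uncorrelated with variances $v_i>0$, and put $\delta_i=1/(v_i\Lambda(i))$. The best affine estimator has error covariance $(M+\operatorname{diag}(1/v_i))^{-1}$. Under (8), its MSE in cell $i$, averaged over the schedule, is at most

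$$
\frac{1}{1/v_i+\eta_i\Lambda(i)}.
$$

This is the affine estimation error of an ideal sensor with energy $\eta_i\Lambda(i)$. A cell that is probably empty has small variance and contributes little to the sum in (8). For equal parameters, the boundary case of (8) is

$$
\frac1\eta=1+\frac{\mu}{T(\eta+\delta)-1}.
$$

Apart from the term $-1$, this is the Tse–Hanly equation [16] at load $\mu/T$ and SNR $1/\delta$.

### C. Suboptimal Sequential Schedule

We do not know how to sample (7) efficiently. The following alternative uses rank-one updates, in the spirit of [17], and takes $O(TQ^3)$ arithmetic operations. Here $e_j$ is the $j$th coordinate vector.

---

**Algorithm 1:** Sequential schedule

*Step 1:* Set $\gamma=1+\mu/\epsilon$ and $K_t=(G+\gamma I)^{-1}$ for $t=1,\dots,T$. Perform Steps 2–4 for $j=1,\dots,Q$.

*Step 2:* Compute $q_t=1-\gamma[K_t]_{jj}$ and $q=\sum_tq_t$.

*Step 3:* If $q\ge1$, draw $\sigma(j)=t$ with probability $q_t/q$. Otherwise skip cell $j$, giving it no energy.

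*Step 4:* Let $\xi_t=1/q_t$ if $\sigma(j)=t$, and $\xi_t=0$ otherwise. For every $t$, update

$$
K_t\leftarrow K_t+(\xi_t-1)\frac{K_te_je_j'K_t}{[K_t]_{jj}}. \tag{10}
$$

---

Let $S_t$ be the set of cells assigned to stage $t$. For $i\in S_t$, let $a_i=[G_{S_t}^{-1}]_{ii}\ge1$ be its variance inflation at termination.

*Theorem 2:* Assume (3), $0<\epsilon\le1$, $L>0$, and

$$
T\ge T_0+1+2\sqrt{\mu L}+4L .
$$

Then every cell $i$ satisfies

$$
\Pr(i\text{ is skipped})\le e^{-L},\qquad \mathrm E\big[(a_i-1)\,\mathbf 1\{i\text{ is assigned}\}\big]\le\epsilon .
$$

In particular, take $L=\ln(Q/\alpha)$ with $0<\alpha<1$. Then no cell is skipped with probability at least $1-\alpha$. Conditionally on that event, $\mathrm E J_H\le(1+\epsilon/(1-\alpha))J(\Lambda)$.

*Proof:* Before cell $j$ is processed, call $j,\dots,Q$ *pending*. Restrict $G$ to the pending cells and the current $S_t$, and add $\gamma$ to the pending diagonal entries. By induction, this matrix is positive definite and $K_t$ is its inverse, padded with zeros. Indeed, (10) with $\xi_t=0$ deletes index $j$. With $\xi_t=1/q_t$, it is the Sherman–Morrison formula for subtracting $\gamma$ from entry $(j,j)$, which preserves positive definiteness because $q_t>0$.

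Fix a cell $i$. While it is pending, $[K_t]_{ii}=1/(\gamma+s)$ for a Schur complement $s\in[0,1]$. Hence the probabilities in Step 3 are nonnegative, and

$$
u_t:=\gamma\big((\gamma+1)[K_t]_{ii}-1\big)\in[0,1].
$$

By Lemma 2, initially

$$
u_t\le u_0:=\frac{\mu}{\gamma+\mu+1}=\frac{\mu}{T_0+1}\le\frac12 .
$$

Given the past, at most one $\xi_t$ is nonzero and each has mean at most one. Thus every diagonal entry of $K_t$ is a supermartingale.

We claim that, for $b\ge0$, the product $\prod_t(1+bu_t)$ is also a supermartingale until the turn of cell $i$. Before processing $j<i$, write its $t$th factor as $A_t+D_t$. Here $A_t\ge1$ is the value after deleting $j$ from stage $t$, and $D_t\ge0$. The updated factor is $A_t+\xi_tD_t$. The updated product has conditional mean

$$
\Big(\prod_tA_t\Big)\Big(1+\sum_t\frac{D_t\,\mathrm E\xi_t}{A_t}\Big)\le\prod_t(A_t+D_t),
$$

which proves the claim.

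Let $U=\sum_tu_t$ at the turn of cell $i$, and let $Z$ be binomial with parameters $(T,u_0)$. Since $e^{zu}\le1+(e^z-1)u$ on $[0,1]$,

$$
\mathrm Ee^{zU}\le\mathrm Ee^{zZ}\qquad(z\ge0). \tag{11}
$$

At that turn, $q=(T-U)/(\gamma+1)$. Put $\Delta=T-T_0-1$. The cell is skipped exactly when

$$
U>\mu+\Delta=Tu_0+\Delta(1-u_0).
$$

Bernstein's bound for $Z$ uses only its moment generating function, so it applies to $U$. It gives

$$
\Pr(i\text{ is skipped})\le\exp\Big(-\frac{\Delta^2(1-u_0)}{2(\mu+\Delta u_0+\Delta/3)}\Big)\le\exp\Big(-\frac{\Delta^2}{4(\mu+\Delta)}\Big)\le e^{-L}.
$$

If the cell is assigned, then $T-U\ge\gamma+1$. The conditional mean of $\sum_t[K_t]_{ii}$ just after its assignment is at most

$$
\frac{T-q}{\gamma q}=1+\frac{\gamma+1}{\gamma}\,\frac U{T-U}\le1+\frac{\gamma+2}{\gamma}\,\frac{U}{T+1-U}.
$$

Afterwards this sum is a supermartingale with final value $a_i$. Integrating (11) against $e^{-z(T+1)}\,dz$ yields

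$$
\mathrm E\frac U{T+1-U}\le\mathrm E\frac Z{T+1-Z}=\sum_{n=1}^T\binom T{n-1}u_0^n(1-u_0)^{T-n}\le\frac{u_0}{1-u_0}=\frac\mu{\gamma+1}.
$$

The expected excess inflation is therefore at most

$$
\frac{\mu(\gamma+2)}{\gamma(\gamma+1)}\le\frac{\mu}{\gamma-1}=\epsilon .
$$

The last assertions follow from a union bound, (6), and $a_i\ge1$. ∎

## IV. COMPARISON WITH ARBITRARY POLICIES

A general policy may illuminate a cell in several stages, change the energy profile, and adapt to the data. The next theorem limits all of these options, even when the ROI is known. In that case the Cramér–Rao cost is $\operatorname{tr}M_\Psi^{-1}$. Its ideal value $|\Psi|^2/\lambda_{\rm tot}$ is the omniscient cost of [1].

### A. Achievable Cost

*Theorem 3:* Fix $\mu,\epsilon>0$, $p\in(0,1]$, and a positive integer $T<pT_0$. For all sufficiently large $Q$ there is a pattern satisfying (3), with $\max_{i\ne k}G_{ik}^2=O(\ln Q/Q)$, such that

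$$
\operatorname{tr}M_\Psi^{-1}>(1+\epsilon)\frac{|\Psi|^2}{\lambda_{\rm tot}} \tag{12}
$$

for every $\Psi$ with $|\Psi|\ge pQ$ and every $T$-stage allocation.

The proof is in Appendix B.

*Theorem 4:* The bounds (1) hold for all $\mu,\epsilon>0$. In particular, $T^*(\mu,\epsilon)=\lceil T_0\rceil$ whenever $[T_0,T_0+\epsilon)$ contains no integer.

*Proof:* For the upper bound, use Corollary 1 with $\Lambda(i)\propto\sqrt{w_i}$. For the lower bound, use Theorem 3 with $p=1$ and equal weights. ∎

### B. Adaptive Policies and Biased Estimators

Inequality (12) holds for every realized allocation of an adaptive policy. At high SNR it also bounds the MSE of every estimator.

To see this, fix the pattern and $\Psi$ in Theorem 3, and let the amplitudes be independent Gaussian variables of variance $v$. For any adaptive policy, the posterior covariance is $(M_\Psi+I/v)^{-1}$, evaluated at the realized allocation. Hence

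$$
\lambda_{\rm tot}\,\mathrm E\sum_{i\in\Psi}(\hat x_i-x_i)^2\ge\min\operatorname{tr}\Big(M_\Psi+\frac{I}{v\lambda_{\rm tot}}\Big)^{-1},
$$

where the minimum is over allocations of unit total energy. These form a compact set, so the right side increases to $\min\operatorname{tr}M_\Psi^{-1}$ as $\lambda_{\rm tot}\to\infty$. For all large budgets, the MSE therefore exceeds $(1+\epsilon)|\Psi|^2/\lambda_{\rm tot}$.

## V. APPLICATION—ESTIMATING A SPARSE ROI

As in [1], let the $I_i$ be independent Bernoulli variables with fixed mean $p\in(0,1)$. An ideal sensor that concentrates on the ROI gains a factor of about $1/p$ over exhaustive search. Sparsity also reduces the number of stages needed to keep this gain.

Call a sequence of patterns *diffuse* if $\rho_Q:=\max_{i\ne k}G_{ik}^2=o(1/\ln Q)$. Say that $T$ stages *suffice* for $\Psi$ if some $T$-stage allocation, which may depend on $\Psi$, has $\operatorname{tr}M_\Psi^{-1}\le(1+\epsilon)|\Psi|^2/\lambda_{\rm tot}$.

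*Corollary 2:* Fix $\mu,\epsilon,p,T$ and let $Q\to\infty$.

i) If $T>pT_0+1-p+\epsilon$, then for every diffuse sequence satisfying (3), $T$ stages suffice with probability tending to one.

ii) If $T<pT_0$, there is a diffuse sequence satisfying (3) for which they suffice with probability tending to zero.

*Proof:* Since $\sum_{k\ne i}G_{ik}^4\le\mu\rho_Q$, Hoeffding's inequality gives

$$
\Pr\Big(\max_i\sum_{k\ne i}I_kG_{ik}^2>p\mu+u\Big)\le Qe^{-2u^2/(\mu\rho_Q)}\to0
$$

for every $u>0$. The hypothesis of i) is $T>(1+\epsilon)(1+p\mu/\epsilon)$. For small $u$, Corollary 1 therefore applies on $\Psi$ with equal weights and energies. For ii), apply Theorem 3 with a slightly smaller value of $p$. ∎

For example, take $\mu=100$ and a loss of 1 dB. A full scene needs exactly 488 stages in the worst case. At $p=0.01$, in the setting of Corollary 2, seven stages suffice and four may not.

At high SNR, one additional stage can replace knowledge of the ROI. Fix $Q$, and let the amplitudes be independent with densities. Condition on a set $\Psi$ for which $T$ stages suffice, and assume that the footprints indexed by $\Psi\cup\{k\}$ are linearly independent for every $k$.

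First give every cell energy $\lambda_{\rm tot}^{1/2}$, and divide the observation by $\lambda_{\rm tot}^{1/4}$. Let $\hat\Psi$ be a smallest set whose footprints span a subspace within distance $\lambda_{\rm tot}^{-1/8}$ of the result, taking $\hat\Psi=\mathcal X$ if there is none. By the independence assumption, no other set of at most $|\Psi|$ footprints has a span containing those of $\Psi$. Almost surely, $\sum_{i\in\Psi}\theta_ih_i$ is thus at positive distance from each competing span. The rescaled noise has order $\lambda_{\rm tot}^{-1/4}$, so $\Pr(\hat\Psi=\Psi)\to1$ as $\lambda_{\rm tot}\to\infty$.

This stage uses a vanishing share of the energy. With probability tending to one, the remaining $T$ stages then achieve a realized cost of at most $(1+\epsilon+o(1))|\Psi|^2/\lambda_{\rm tot}$.

## VI. CONCLUSIONS AND FUTURE WORK

The cost of [1] can be approached through any beam pattern satisfying (3), with a number of stages that does not depend on the scene size. For $\epsilon\le1$, time division is within one stage of the best possible policy in the worst case.

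The bounds (1) do not coincide when $[T_0,T_0+\epsilon)$ contains an integer, and we have not closed this gap. It also remains open to attain Corollary 1 in polynomial time without skipping cells. Finally, the patterns in Theorem 3 have weights of both signs, so nonnegative or shift-invariant patterns may need fewer stages.

## APPENDIX

### A. Proof of Theorem 1

A real polynomial is *stable* if it has no zero at which all variables have positive imaginary parts. The polynomial $\det(G+\operatorname{diag}z)$ is stable. Products, partial derivatives, and real specializations of stable polynomials are stable or identically zero [7, Lemma 2.7 and Proposition 2.8]. A univariate stable polynomial has only real zeros.

Write $\partial_i=\partial/\partial z_i$. Following [7], set

$$
f_0(z)=\det(G+\operatorname{diag}z)^T,\qquad f_j=\frac{\partial_j^{T-1}f_{j-1}}{(T-1)!}.
$$

Each determinant is affine in $z_j$, and differentiating it deletes index $j$. The product rule gives

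$$
f_j(z)=\sum_{S_1\sqcup\dots\sqcup S_T=\{1,\dots,j\}}\ \prod_{t=1}^T\det\big((G+\operatorname{diag}z)_{S_t\cup\{j+1,\dots,Q\}}\big). \tag{13}
$$

Every $f_j$ is stable, and $f_Q(z)=\sum_\sigma\det(G_\sigma+\operatorname{diag}z)$.

Let $z^j=(\delta_1,\dots,\delta_j,\gamma_{j+1},\dots,\gamma_Q)$. We prove by induction that $f_j(z^j)>0$ and

$$
\frac{\partial_if_j}{f_j}(z^j)\le\begin{cases}1/(\eta_i+\delta_i),&i\le j,\\ T/(\eta_i+\gamma_i),&i>j.\end{cases} \tag{14}
$$

For $j=0$ the left side is $T[(G+\operatorname{diag}\gamma)^{-1}]_{ii}$, so Lemma 2 and (8) give the claim.

Assume the claim for $j-1$. Fix all coordinates except $z_j=u$ at their values in $z^{j-1}$. Let $g(u)$ and $g_i(u)$ be the resulting restrictions of $f_{j-1}$ and $\partial_if_{j-1}$.

*1) Location of the Zeros:* Each determinant in (13), taken with $j-1$ in place of $j$, has the form $\alpha u+\beta$. Its matrix at $u=0$ is positive semidefinite with $(j,j)$ entry one, so Fischer's inequality gives $0\le\beta\le\alpha$. Hence $g$ is a nonnegative combination of polynomials $\prod_{t=1}^T(u+\tau_t)$ with $\tau_t\in[0,1]$. The combination is nonzero because $g(\gamma_j)>0$. Thus $g$ has degree $T$ and no real zero outside $[-1,0]$. By stability,

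$$
g(u)=a\prod_{l=1}^T(u+s_l),\qquad a>0,\quad s_l\in[0,1].
$$

Let $\bar s$ be the mean of the $s_l$. Convexity and the induction hypothesis give

$$
\frac T{\gamma_j+\bar s}\le\sum_l\frac1{\gamma_j+s_l}\le\frac T{\gamma_j+\eta_j}.
$$

Therefore $\bar s\ge\eta_j$, and

$$
T(\delta_j+\bar s)\ge\gamma_j+1\ge\gamma_j+s_l\qquad\text{for all } l. \tag{15}
$$

*2) Case $i=j$:* The restriction of $f_j$ is $aT(u+\bar s)$. It is positive at $u=\delta_j$, and its logarithmic derivative there is $1/(\delta_j+\bar s)\le1/(\delta_j+\eta_j)$.

*3) Case $i\ne j$:* When all variables lie in the upper half-plane, $\operatorname{Im}(\partial_if_{j-1}/f_{j-1})\le0$. This follows by factoring in $z_i$, since all zeros lie in the closed lower half-plane. By continuity, $\operatorname{Im}(g_i(u)/g(u))\le0$ whenever $\operatorname{Im}u>0$.

The real poles of such a rational function are simple and have positive residues. Since $\deg g_i\le T$, there are $c\in\mathbb R$ and $m_l\ge0$ with

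$$
\frac{g_i(u)}{g(u)}=c+\sum_l\frac{m_l}{u+s_l}.
$$

Multiply by $g$, differentiate $T-1$ times, and divide by $(T-1)!$. This shows that the restriction of $\partial_if_j$ is $caT(u+\bar s)+a\sum_lm_l$. By (15),

$$
\frac{\partial_if_j}{f_j}(z^j)=c+\sum_l\frac{m_l}{T(\delta_j+\bar s)}\le c+\sum_l\frac{m_l}{\gamma_j+s_l}=\frac{\partial_if_{j-1}}{f_{j-1}}(z^{j-1}).
$$

This completes the induction.

The normalizing constant in (7) is $f_Q(\delta)>0$. By Cramer's rule, $f_Q(\delta)$ times the left side of (9) is the sum of the $(i,i)$ cofactors over schedules with nonsingular $G_\sigma+\operatorname{diag}\delta$. The cofactors of the remaining schedules are nonnegative, so this sum is at most $\partial_if_Q(\delta)$. Now (14) gives (9). ∎

### B. Proof of Theorem 3

We use three standard facts, in which $c_0>0$ is an absolute constant.

a) If $O$ is uniform on $SO(Q)$ and $F$ is $\ell$-Lipschitz in Frobenius norm, then $\Pr(|F(O)-\mathrm EF(O)|\ge u)\le2e^{-c_0(Q-2)u^2/\ell^2}$ [18, Ch. 5].

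b) For $n\ge r$, the singular values of an $r\times n$ standard Gaussian matrix lie in $[\sqrt n-\sqrt r-u,\sqrt n+\sqrt r+u]$ with probability at least $1-2e^{-u^2/2}$ [19].

c) If $g\sim\mathcal N(0,I_r/r)$, $\|A\|\le1$, and $0<u\le1$, then $\Pr(|g'Ag-\operatorname{tr}A/r|\ge u)\le2e^{-c_0ru^2}$ [20].

*1) The Pattern:* Choose $B\in(1,1+\mu)$ with $T<p(B+(B-1)/\epsilon)$. Put $\kappa=(T-p)/(T-pB)$ if $T>pB$, and $\kappa=\infty$ otherwise. Then $\kappa>1+\epsilon$.

Let $r=\lfloor Q/B\rfloor$, draw independent $g_i\sim\mathcal N(0,I_r/r)$, and set

$$
\Sigma=\sum_ig_ig_i',\qquad P_{ik}=g_i'\Sigma^{-1}g_k,\qquad h_i=\Sigma^{-1/2}g_i/\sqrt{P_{ii}}.
$$

The matrix $P$ is a uniformly distributed projection of rank $r$. By a), with probability tending to one, all entries of $P-I/B$ are $O(\sqrt{\ln Q/Q})$. This gives the stated bound on $\max_{i\ne k}G_{ik}^2$. Since $P^2=P$,

$$
\sum_kG_{ik}^2\le\frac{1}{\min_kP_{kk}}=B+o(1),
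$$

so (3) holds for large $Q$.

*2) Reduction to Fixed Designs:* A *design* $c$ consists of a set $\Psi$ with $|\Psi|\ge pQ$, unit vectors $c_i\in\mathbb R^T$ for $i\in\Psi$, and $c_i=0$ elsewhere. An allocation of finite cost defines a design by $c_i=(\sqrt{\lambda(i,t)/\Lambda(i)})_{t\le T}$ for $i\in\Psi$. Let $W_{ik}=P_{ik}c_i'c_k$, which defines a positive semidefinite matrix. For $\delta>0$, put

$$
F_\delta(P,c)=\frac1{|\Psi|}\sum_{i\in\Psi}\big[(W+\delta I)^{-1}\big]_{ii}^{1/2}.
$$

Since $[M_\Psi^{-1}]_{ii}=P_{ii}[W_\Psi^{-1}]_{ii}/\Lambda(i)$, Cauchy–Schwarz gives

$$
\lambda_{\rm tot}\operatorname{tr}M_\Psi^{-1}\ge|\Psi|^2\big(\min_iP_{ii}\big)F_\delta(P,c)^2. \tag{16}
$$

The diagonal entries of $(W+\delta I)^{-1}$ are at least $1/(1+\delta)$. The resolvent identity therefore gives, for two designs with the same $\Psi$,

$$
|F_\delta(P,c)-F_\delta(\tilde P,\tilde c)|\le C_{\delta,p}\Big(Q^{-1/2}\|P-\tilde P\|_F+\max_i\|c_i-\tilde c_i\|\Big).
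$$

By a), a fixed deviation of $F_\delta$ from its mean has probability $e^{-\Omega(Q^2)}$ for each design. The designs, including all choices of $\Psi$, have a net of any fixed mesh with $e^{O(Q)}$ points. Hence

$$
\sup_c|F_\delta(P,c)-\mathrm EF_\delta(P,c)|\to0\quad\text{in probability}. \tag{17}
$$

Let $\ell(\delta)=\liminf_Q\min_c\mathrm EF_\delta(P,c)$. By (16) and (17), it remains to prove

$$
\sup_{\delta>0}\ell(\delta)\ge\sqrt{B\kappa}. \tag{18}
$$

*3) A Fixed-Point Equation:* We use a block version of the leave-one-out argument familiar from [16]. Fix $\delta$ and a deterministic sequence of minimizing designs. Put

$$
A_i=c_ic_i'+\delta I_T,\qquad \Gamma_i=g_i\otimes I_T,\qquad R=\Big(\sum_i\Gamma_iA_i\Gamma_i'\Big)^{-1}.
$$

Let $R_i$ be the same inverse with term $i$ omitted. Let $N$ be the average of the $r$ diagonal $T\times T$ blocks of $R$.

By b) and $B>1$, with probability tending to one the spectra of $R$, $N$, and all $R_i$ lie in a fixed compact subinterval of $(0,\infty)$. The difference $R_i-R$ has rank at most $T$, so omitting a term changes $N$ by $O(1/r)$. Since $g_i$ is independent of $R_i$, fact c) gives $\Gamma_i'R_i\Gamma_i=N+o(1)$. Here and below, errors tend to zero in probability, uniformly in $i$. By the matrix inversion lemma,

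$$
\Gamma_i'R\Gamma_i=(N^{-1}+A_i)^{-1}+o(1). \tag{19}
$$

Set $V=\delta(N^{-1}+\delta I)^{-1}$. Its spectrum stays in a compact subinterval of $(0,1)$, and

$$
(N^{-1}+A_i)^{-1}=\frac1\delta\Big(V-\frac{Vc_ic_i'V}{\delta+c_i'Vc_i}\Big). \tag{20}
$$

Let $X$ have columns $g_i\otimes c_i$. Then $R=(XX'+\delta\,\Sigma\otimes I)^{-1}$ and $W=X'(\Sigma^{-1}\otimes I)X$, so $X'RX=I-\delta(W+\delta I)^{-1}$. Equations (19) and (20) give

$$
[(W+\delta I)^{-1}]_{ii}=\frac1{\delta+c_i'Vc_i}+o(1). \tag{21}
$$

Averaging the diagonal blocks of $\sum_i\Gamma_iA_i\Gamma_i'R=I$ gives $r^{-1}\sum_iA_i\Gamma_i'R\Gamma_i=I_T$. Substituting (19) and (20),

$$
BV+(I-V)\Omega V=I+o(1),\qquad\Omega:=\frac1r\sum_i\frac{c_ic_i'}{\delta+c_i'Vc_i}. \tag{22}
$$

*4) Convexity:* By (17), we can choose a subsequence of sizes and realizations along which all errors vanish and $F_\delta\to\ell(\delta)$. Pass to a further subsequence along which $V$ and $\Omega$ converge and $|\Psi|/Q\to\bar p\in[p,1]$. Keep the names $V$ and $\Omega$ for the limits.

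By (22), $\Omega=(I-V)^{-1}(I-BV)V^{-1}$. Let $v_t\in(0,1)$ be the eigenvalues of $V$. Those of $\Omega V$ are

$$
\beta_t=\frac{1-Bv_t}{1-v_t}\in[0,1),\qquad\text{so that}\qquad v_t=\frac{1-\beta_t}{B-\beta_t}.
$$

Nonnegativity of $\beta_t$ follows from $\Omega\succeq0$. The definition of $\Omega$ gives

$$
\bar pB=\operatorname{tr}\big((\delta I+V)\Omega\big)=\sum_t\beta_t(1+\delta/v_t). \tag{23}
$$

For a unit vector $c_i$ we have $(\delta+c_i'Vc_i)^{1/2}\ge c_i'V^{1/2}c_i$. With (21), this gives

$$
\bar pB\,\ell(\delta)\ge\operatorname{tr}(V^{1/2}\Omega)=\sum_t\varphi(\beta_t),\qquad\varphi(\beta)=\beta\sqrt{\frac{B-\beta}{1-\beta}}. \tag{24}
$$

The square-root factor is increasing and log-convex on $[0,1)$, so $\varphi$ is convex. Also, $\varphi(\beta)\to\infty$ as $\beta\to1$.

If $\ell^*=\sup_\delta\ell(\delta)$ is infinite, (18) holds. Otherwise (24) keeps every $\beta_t$ away from one, and hence every $v_t$ away from zero, uniformly in $\delta$. Let $\delta\to0$ along a sequence on which $\bar p$ and the $\beta_t$ converge. In the limit, (23) becomes $\sum_t\beta_t=\bar pB$, which forces $T>\bar pB$. Jensen's inequality in (24) then yields

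$$
\ell^*\ge\frac T{\bar pB}\,\varphi\Big(\frac{\bar pB}T\Big)=\sqrt{B\,\frac{T-\bar p}{T-\bar pB}}\ge\sqrt{B\kappa},
$$

where the last step uses $\bar p\ge p$. This proves (18). ∎

## REFERENCES

[1] E. Bashan, R. Raich, and A. O. Hero, "Optimal two-stage search for sparse targets using convex criteria," *IEEE Trans. Signal Process.*, vol. 56, no. 11, 2008.

[2] D. Wei and A. O. Hero, "Multistage adaptive estimation of sparse signals," *IEEE J. Sel. Topics Signal Process.*, vol. 7, 2013.

[3] D. Wei and A. O. Hero, "Performance guarantees for adaptive estimation of sparse signals," *IEEE Trans. Inf. Theory*, vol. 61, 2015.

[4] J. Haupt, R. Castro, and R. Nowak, "Distilled sensing: Adaptive sampling for sparse detection and estimation," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[5] E. Bashan, G. Newstadt, and A. O. Hero, "Two-stage multiscale search for sparse targets," *IEEE Trans. Signal Process.*, vol. 59, 2011.

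[6] A. W. Marcus, D. A. Spielman, and N. Srivastava, "Interlacing families II: Mixed characteristic polynomials and the Kadison–Singer problem," *Ann. of Math.*, vol. 182, 2015.

[7] J. Leake and M. Ravichandran, "Mixed determinants and the Kadison–Singer problem," arXiv:1609.04195.

[8] M. Ravichandran and N. Srivastava, "Asymptotically optimal multi-paving," *Int. Math. Res. Not.*, 2021.

[9] M. Bownik, "Selector form of Weaver's conjecture and frame sparsification," arXiv:2405.18235.

[10] E. Ezeunala and H. Jiang, "Kadison–Singer in deterministic polynomial time," arXiv:2609.17266.

[11] A. Jadbabaie, A. Saberi, and S. Sra, "Kadison–Singer partitions and Bilu–Linial graph signings in polynomial time," arXiv:2609.23855.

[12] T. Kathuria, "A walk from free probability to matrix discrepancy II: Weaver's problem and the Kadison–Singer conjecture," arXiv:2609.18913.

[13] H. Avron and C. Boutsidis, "Faster subset selection for matrices and applications," *SIAM J. Matrix Anal. Appl.*, vol. 34, 2013.

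[14] A. Nikolov, M. Singh, and U. Tantipongpipat, "Proportional volume sampling and approximation algorithms for A-optimal design," in *Proc. ACM–SIAM SODA*, 2019.

[15] M. Haikin, M. Gavish, D. G. Mixon, and R. Zamir, "Asymptotic frame theory for analog coding," arXiv:2108.12618.

[16] D. N. C. Tse and S. V. Hanly, "Linear multiuser receivers: Effective interference, effective bandwidth and user capacity," *IEEE Trans. Inf. Theory*, vol. 45, 1999.

[17] J. Batson, D. A. Spielman, and N. Srivastava, "Twice-Ramanujan sparsifiers," *SIAM J. Comput.*, vol. 41, 2012.

[18] E. S. Meckes, *The Random Matrix Theory of the Classical Compact Groups*. Cambridge Univ. Press, 2019.

[19] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. 1. North-Holland, 2001.

[20] M. Rudelson and R. Vershynin, "Hanson–Wright inequality and sub-Gaussian concentration," *Electron. Commun. Probab.*, vol. 18, 2013.
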